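# Optimal Private Approximation of Deep Pruned Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely can a differentially private function imitate a magnitude-pruned neural network? Huang, Su, Ravi, Song, Arora and Li showed that close imitation is possible for one Gaussian layer of width $m$ with weights of scale $O(\epsilon\delta/m^2)$, and asked for a multi-layer version. We prove upper and lower bounds on the best possible error for wide pruned Gaussian ReLU networks, at every depth $L$ and every weight scale. For one layer, the bounds determine the largest admissible weight scale up to a constant. For large $L$, and privacy budgets up to a polynomially large threshold, the optimal relative error is $(1+o(1))\,3\pi/(\sqrt2L)$. The upper bounds hold with pure privacy, and the lower bounds allow $\delta=1/2$. None of the bounds on relative error depends on the sparsity.

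## 1 Introduction

In distributed learning, a site often evaluates the first layers of a network on a private record and transmits the activations. Such activations can be inverted [MV15]. Differential privacy [DMNS06] limits what any inversion can achieve, at the price of noise. Magnitude-based pruning [HMD16] also perturbs the activations, yet costs little accuracy. This raises the question of how far a pruned network is from a private one.

Huang et al. [HSR+20] made the question precise. Their main theorem concerns one layer $g(x)=\phi(\tilde Ax+b)$, where $\tilde A$ is a pruned $m\times d$ matrix of $\mathcal N(0,\sigma_A^2)$ weights. It gives an $(\epsilon_{\rm dp},\delta_{\rm dp})$-private function within root-mean-square error $\epsilon_{\rm ap}$ of $g$, provided that $m$ is polynomially large and
$$\sigma_A=O(\epsilon_{\rm dp}\delta_{\rm dp}/m^2).$$
At this scale the layer is nearly constant, so weights of ordinary size are not covered. The authors also leave multi-layer networks open. We know of no later improvement of the theorem.

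Our approach is to study the smallest error that any private function can achieve. This gives three results.

First, for one layer we raise the admissible scale to
$$\sigma_A=\Theta\Big(\epsilon_{\rm ap}\max\Big\{1,\ \frac{\epsilon_{\rm dp}}{\sqrt{k\log(ed/k)}}\Big\}\Big),\qquad k=\min\{m,d\},$$
with $\delta_{\rm dp}=0$. At any fixed sparsity, and for $\epsilon_{\rm dp}$ up to a constant fraction of $k$, this scale is optimal even if $\delta_{\rm dp}=1/2$ is allowed.

Second, we extend both bounds to networks of any depth.

Third, for deep networks we find the optimal error together with its leading constant. The constant is the same for pruned and dense networks. In this model, pruning therefore brings a deep network no closer to privacy, to first order, than rescaling does.

The lower bounds are the main technical contribution. The upper bounds adapt known ideas, credited in Section 4, to pruned weights.

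**Roadmap.** Section 2 fixes the model. Section 3 states the result and outlines its proof. Section 4 discusses earlier work, and Section 5 lists what remains open.

Appendix A collects probability tools. Appendix B proves concentration for pruned layers, and Appendix C proves anti-concentration. Appendix D constructs the noise. Appendix E states and proves the formal theorems.

## 2 Backgrounds

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_\pm=\max\{\pm z,0\}$. Unless stated otherwise, $\phi(z)=z_+$ is the ReLU, applied coordinatewise. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive universal constants that may change between lines. As in [HSR+20], inputs lie in
$$\mathcal X=\{x\in\mathbb R^d_{\ge0}:\|x\|=1\}.$$

### 2.1 Differential privacy

Let $\mathbf A$ denote all the weights before pruning. A *mechanism* is a randomized function $h:\mathcal X\to\mathbb R^m$ that may depend on $\mathbf A$.

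**Definition 2.1** (Differential privacy [DMNS06, DKM+06], with public weights). A mechanism $h$ is $(\epsilon_{\rm dp},\delta_{\rm dp})$-private if, for all $x,y\in\mathcal X$ with $\|x-y\|_1\le1$ and all measurable $S$,
$$\Pr[(\mathbf A,h(x))\in S]\le e^{\epsilon_{\rm dp}}\Pr[(\mathbf A,h(y))\in S]+\delta_{\rm dp}.$$

Our lower bounds need only this condition. Our mechanisms satisfy the stronger condition of $(\epsilon_{\rm dp},0)$-privacy for every fixed $\mathbf A$. The privacy calculation in [HSR+20] also conditions on the weights. If the weights were hidden, even a dense Gaussian layer would have the same output law on all of $\mathcal X$.

### 2.2 Magnitude-based pruning

Let $A_1\in\mathbb R^{m\times d}$ and $A_2,\dots,A_L\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,\sigma_A^2)$ entries. Given $a\ge0$, form $\tilde A_\ell$ by zeroing the entries of magnitude at most $a$. The pruned network is
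$$g(x)=\phi(\tilde A_L\cdots\phi(\tilde A_1x)\cdots).$$

Let $p$ be the probability that a weight survives, so the sparsity is $1-p$. Let $\tau^2\in[p\sigma_A^2,\sigma_A^2]$ be the variance of an entry of $\tilde A_\ell$. The scale of the output is
$$\Gamma=m^{-1/2}(\tau^2m/2)^{L/2}.$$
Indeed, symmetry of the weights gives $\mathbb E\|g(x)\|^2/m=\Gamma^2$ for every unit vector $x$.

## 3 Main result

**Definition 3.1** (Closeness [HSR+20]). A mechanism $h$ is $(\epsilon_{\rm ap},\delta_{\rm ap})$-close to $g$ if, for every $x\in\mathcal X$,
$$\Pr_{\mathbf A,h}\big[m^{-1/2}\|g(x)-h(x)\|\le\epsilon_{\rm ap}\big]\ge1-\delta_{\rm ap}.$$

Let $\mathrm{OPT}$ be the infimum of the $\epsilon_{\rm ap}$ achieved by $(\epsilon_{\rm dp},\delta_{\rm dp})$-private mechanisms. Throughout, $\epsilon_{\rm dp}>0$, $\delta_{\rm dp}\in[0,1/2]$ and $\delta_{\rm ap}\in(0,1/3]$. Put
$$\chi(k)=k\log(ed/k),\qquad k_+=\min\{d,m\},\qquad k_-=\min\{d,m/L\}.$$

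**Theorem 3.2** (Informal version of Theorems E.2 and E.3). *Suppose that $p\min\{m,d\}\ge\mathrm{poly}(L,\log(md/\delta_{\rm ap}))$, $p\ge m^{-0.9}$ and $\epsilon_{\rm dp}\le ck_-$. Then, for every $\sigma_A>0$,*
$$c\min\Big\{\frac1L,\frac{\sqrt{\chi(k_-)}}{\epsilon_{\rm dp}}\Big\}\ \le\ \frac{\mathrm{OPT}}\Gamma\ \le\ C\min\Big\{\frac1L,\frac{\sqrt{\chi(k_+)}}{\epsilon_{\rm dp}}\Big\}.$$
*If moreover $L\to\infty$ and $\epsilon_{\rm dp}=o\big(\min\{k_-,L\sqrt{\chi(k_-)}\}\big)$, then*
$$\frac{\mathrm{OPT}}\Gamma=(1+o(1))\frac{3\pi}{\sqrt2\,L}.$$

The two sides of the first display agree up to a constant if $L$ is bounded, if $m\ge Ld$, or if $\epsilon_{\rm dp}\le L\sqrt{\chi(k_-)}$. In the remaining case they differ by a factor $O(\sqrt L)$.

For $L=1$ we have $\Gamma=\tau/\sqrt2$, which gives the scale announced in the introduction. The one-layer upper bound in terms of $\sigma_A$ also holds for every bias, threshold and 1-Lipschitz activation (Theorem E.1).

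**Proof Sketch.** Divide all outputs by $\Gamma\sqrt m$. The proof rests on three claims, stated here informally.

**Claim 3.3** (Lemma B.5). *With high probability, two given inputs end at distance at most about $3\pi/L$. Orthogonal inputs with small entries attain this distance.*

**Claim 3.4** (Lemmas D.1 and D.2). *Input-independent noise of norm $O(\sqrt{\chi(k_+)}/\epsilon_{\rm dp})$, added in the first layer, gives pure privacy.*

**Claim 3.5** (Lemma C.2). *Take two well-spread inputs at distance $\theta=O(1/L)$. If the activations of the first stay well spread, the outputs are at distance at least about $(1/\theta+L/(3\pi))^{-1}$, except with probability $e^{-\Omega(m/L)}$.*

By Claim 3.3, the average of $g$ over a few public reference inputs has error about $3\pi/(\sqrt2L)$, and it reveals nothing about $x$. Claim 3.4 gives the other upper bound, because later layers barely expand distances.

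For the lower bound, we encode a word over a finite alphabet in the input. The failure probability in Claim 3.5 permits a union bound over $e^{\Omega(k_-)}$ words. An accurate output then yields a short list of words, one of which agrees with the true word in half of its positions. Resampling a small random set of positions gives a neighboring input, and the list distinguishes the two too well for privacy to hold.

The difficulty lies in Claim 3.5. Pruned weights are not rotation invariant, and on exponentially rare events the difference of two activation vectors can have large coordinates. We therefore track a truncated norm of the difference and show that large coordinates cannot speed up its decay.

## 4 Related work

**Pruning and privacy.** The closest work is [HSR+20], whose model we adopt. None of our proofs depends on theirs. Later papers use pruning against membership inference [WWW+20] or to reduce the dimension in private training [AP23]. They concern the training data rather than the input to a released layer.

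**Private linear queries.** Hardt and Talwar [HT10] found the per-coordinate rate $\sqrt{k\log(d/k)}/\epsilon$ for dense random linear queries under pure privacy. Nikolov, Talwar and Zhang [NTZ13] treat general linear queries up to logarithmic factors.

Zou [Z26] showed that sparse Laplace noise on the input makes a mechanism purely private when its log-likelihood has curvature bounded below. Lemma D.1 is a lattice variant of that principle, applied to Gaussian noise. We include a short proof and do not claim the principle as new.

Our lower bound belongs to the family of reconstruction and fingerprinting arguments [DN03, D12, BUV14]. Changing one random coordinate is a folklore step there; see [HHR+14, Appendix B]. We resample a set of coordinates, which handles large $\epsilon_{\rm dp}$ and constant $\delta_{\rm dp}$ together.

**Geometry of deep random networks.** The ReLU correlation map is due to Cho and Saul [CS09]. Its convergence rate $9\pi^2/(2L^2)$ appears in Hayou, Doucet and Rousseau [HDR19]. Finite-width Gaussian versions are studied in [BGW21, JN24]. The preprint [ICD26] uses the related fact that a constant fraction of the distance survives once the angle is of order $1/L$. For sparse or non-Gaussian weights, [PT19] bounds expected trajectory lengths and [BR25] proves Gaussian approximation.

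We know of no earlier estimate that combines pruned weights, the sharp constant, and failure probability $e^{-\Omega(m/L)}$, as Lemma C.2 does.

## 5 Conclusions

We have bounded from both sides the distance between a pruned random network and the nearest private mechanism. This gives the optimal weight scale in the theorem of [HSR+20] and answers their multi-layer question for fully connected networks without biases. Over a wide range of budgets, no private mechanism imitates a deep pruned network asymptotically better than one that ignores its input.

Three questions are left. First, a factor of up to $\sqrt L$ remains when $d>m/L$ and $\epsilon_{\rm dp}>L\sqrt{\chi(k_-)}$, and the lower bound stops at $\epsilon_{\rm dp}=ck_-$. Second, our width condition has a large, unoptimized exponent, so the deep results are asymptotic in nature. Third, we do not treat convolutional or trained networks. In particular, our results do not contradict the experiments of [HSR+20], which test one attack on trained models.

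## A Probability tools

**Lemma A.1** (Bernstein; [BLM13, Theorem 2.10]). *Let $X_i$ be independent, with $\sum_i\mathbb E|X_i|^r\le\frac{r!}2vM^{r-2}$ for all integers $r\ge2$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2vt}+Mt.$$

**Lemma A.2** (Hoeffding [H63]). *Suppose at least half of a finite population is marked. A uniform sample of size $s$, drawn without replacement, has fewer than $s/4$ marked elements with probability at most $e^{-s/8}$.*

**Lemma A.3** (Esseen [Es68]). *Let $X_j$ be independent, with independent copies $X_j'$. For every interval $I$ of length $\lambda>0$,*
$$\Pr\Big[\sum_jX_j\in I\Big]\le C\Big(\sum_j\mathbb E\min\{(X_j-X_j')^2/\lambda^2,1\}\Big)^{-1/2}.$$

**Lemma A.4** (Lindeberg replacement). *Let $X_j\in\mathbb R^2$ be independent and centered. Let $G$ be a centered Gaussian with the covariance of $\sum_jX_j$. For every $\Lambda$-Lipschitz $f$,*
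$$\Big|\mathbb Ef\Big(\sum_jX_j\Big)-\mathbb Ef(G)\Big|\le C\Lambda\Big(\sum_j\mathbb E\|X_j\|^3\Big)^{1/3}.$$

*Proof.* Convolve $f$ with $\mathcal N(0,r^2I_2)$. This changes $f$ by at most $2\Lambda r$ and bounds its third derivatives by $C\Lambda/r^2$. Replace the $X_j$ one at a time by Gaussians $G_j$ of the same covariance. Since $\mathbb E\|G_j\|^3\le C\mathbb E\|X_j\|^3$, Taylor's formula bounds the total change by $C\Lambda r^{-2}\sum_j\mathbb E\|X_j\|^3$. Take $r^3=\sum_j\mathbb E\|X_j\|^3$. ∎

**Lemma A.5** (cf. Eaton [Ea70]). *A Gaussian $X$ of any mean satisfies $\mathbb E|X|^3\le\sqrt{8/\pi}\,(\mathbb EX^2)^{3/2}$.*

*Proof.* Write $X=\mu+\sigma Z$, and let $Z,Z'$ be independent standard Gaussians. The function $y\mapsto\frac12(|z+\sqrt y|^3+|z-\sqrt y|^3)$ has derivative $3|z|$ for $y<z^2$ and $\frac32(\sqrt y+z^2/\sqrt y)$ for $y>z^2$, so it is convex. Jensen's inequality with $y=\mu^2Z'^2$ and $z=\sigma Z$ gives
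$$\mathbb E|X|^3\le\mathbb E|\mu Z'+\sigma Z|^3=\sqrt{8/\pi}\,(\mu^2+\sigma^2)^{3/2}.\qquad∎$$

## B Application of concentration inequalities

### B.1 Pruned Gaussian weights

**Lemma B.1.** *For any threshold and any fixed $z$, $\Pr[\|\tilde A_1z\|>3\sigma_A\sqrt m\|z\|]\le e^{-m}$.*

*Proof.* A pruned entry is symmetric and no larger in magnitude than the original entry. Hence $X_i=(\tilde A_1z)_i/(\sigma_A\|z\|)$ satisfies $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{X_i^2/4}\le\sqrt2$. Markov's inequality bounds the probability by $2^{m/2}e^{-9m/4}\le e^{-m}$. ∎

From now on $W_\ell=\tilde A_\ell/\tau$, and $w$ denotes one row of such a matrix. The entries of $w$ are independent and symmetric, with variance 1.

**Lemma B.2.** *Let $\alpha$ be a fixed vector and $w_1'$ an independent copy of $w_1$.*

1. *$\mathbb E|w_1|^3\le C/\sqrt p$, and $\Pr[|w_1-w_1'|\ge1/(2\sqrt p)]\ge cp$.*
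2. *For $y>0$, $\Pr\big[|\langle w,\alpha\rangle|>C(\sqrt y\|\alpha\|+y\|\alpha\|_\infty/\sqrt p)\big]\le2e^{-y}$.*
3. *If $\|\alpha\|=1$, then $\mathbb E\langle w,\alpha\rangle^{2r}\le r!\,C^rp^{1-r}$ for all integers $r\ge1$.*

*Proof.* Let $G$ be a standard Gaussian conditioned on $|G|>a'$, where $a'=a/\sigma_A$. Put $\nu=(\mathbb EG^2)^{1/2}\ge\max\{1,a'\}$. Then $w_j=\zeta_jY_j/\sqrt p$ in law, where $\zeta_j\sim\mathrm{Bernoulli}(p)$ and $Y_j\sim G/\nu$ are independent.

The Gaussian density satisfies $\varphi(z+y)\le e^{-y^2/2}\varphi(z)$ for $z,y\ge0$. Therefore
$$\Pr[|Y_j|>1+y]\le\Pr[|G|>a'+y]\le e^{-y^2/2}.$$
So $Y_j$ is subgaussian with a universal constant, and $\mathbb E|w_j|^r\le r!\,C^rp^{1-r/2}$. This gives the third moment bound and, with Lemma A.1, part 2.

The Paley–Zygmund inequality gives $\Pr[|Y_1|\ge1/2]\ge c$. Given $w_1$, we have $w_1w_1'\le0$ with probability at least $1/2$. This completes part 1.

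Given the $\zeta_j$, the variable $\langle w,\alpha\rangle$ is subgaussian with variance proxy $C\Sigma$, where $\Sigma=\sum_j\zeta_j\alpha_j^2/p$. For unit $\alpha$ we have $\Sigma\le1/p$ and $\mathbb E\Sigma=1$. Thus $\mathbb E\Sigma^r\le p^{1-r}$, which gives part 3. ∎

### B.2 Propagation through the layers

For a sufficiently large constant $C_0$, set
$$t=3\log(md/\delta_{\rm ap}),\qquad K=C_0L,\qquad\kappa=\sqrt p\,K^{-10}.$$
In the rest of Appendix B and in Appendix C we assume the width condition
$$p\min\{m,d\}\ge(Kt)^{25},\qquad p\ge m^{-0.9}.\tag{W}$$
The constants $C,c$ in these two appendices do not depend on $C_0$.

Call a vector $\alpha$ **flat** if $|\|\alpha\|-1|\le K^{-3}$ and $\|\alpha\|_\infty\le\kappa$. Define normalized layers and activations by
$$\mathcal T_\ell(u)=\sqrt{2/m}\,\phi(W_\ell u),\qquad u^0(x)=x,\qquad u^\ell(x)=\mathcal T_\ell(u^{\ell-1}(x)).$$
Then $g(x)=\Gamma\sqrt m\,u^L(x)$. We will use the identity
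$$(U_+-V_+)^2+(U_--V_-)^2=(U-V)^2-2(UV)_-,\tag{1}$$
whose two sides lie between $(U-V)^2/2$ and $(U-V)^2$.

**Lemma B.3** (One layer). *Fix $u,v$, and put $U=\langle w,u\rangle$ and $V=\langle w,v\rangle$. With probability at least $1-2e^{-t}$,*
$$\Big|\|\mathcal T_\ell u-\mathcal T_\ell v\|^2-\big(\|u-v\|^2-2\mathbb E(UV)_-\big)\Big|\le K^{-4}\|u-v\|^2.$$
*Also, $\|\sqrt{2/m}\,W_\ell u\|\le2\|u\|$ with probability at least $1-2e^{-t}$.*

*Proof.* The squared distance is an average of $m$ independent copies of $2(U_+-V_+)^2\le2\langle w,u-v\rangle^2$. Since $w$ and $-w$ have the same law, (1) gives the stated mean. By Lemmas B.2(3) and A.1, the deviation is at most $C(\sqrt{t/(pm)}+t/(pm))\|u-v\|^2$. By (W), the coefficient is at most $K^{-4}$. The same argument applied to $2U^2$ gives the second statement. ∎

**Lemma B.4** (Flatness). *Fix a unit vector $x$. With probability at least $1-4Lme^{-t}$, the following hold for all $\ell\le L$: $|\|u^\ell(x)\|-1|\le K^{-3}$, and $u^\ell(x)$ is flat if $\ell\ge20$ or $x$ is flat.*

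*Proof.* Expose the layers in order. By Lemma B.3 with $v=0$, each layer multiplies the squared norm by a factor within $K^{-4}$ of 1. This gives the norm bound. Lemma B.2(2), applied to each of the $m$ rows, and (W) give
$$\|u^{\ell+1}\|_\infty\le C\sqrt{t/m}+\frac{Ct}{\sqrt{pm}}\|u^\ell\|_\infty\le\max\big\{\kappa,(pm)^{-1/4}\|u^\ell\|_\infty\big\}.$$
Finally, $\|x\|_\infty\le1$ and $(pm)^{-5}\le m^{-1/2}\le\kappa$. ∎

The correlation map of [CS09] is
$$\varrho(\cos\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi,\qquad\vartheta\in[0,\pi].$$
Its second term equals $\mathbb E(UV)_-$ for standard Gaussians of correlation $\cos\vartheta$. Since $\varrho'(\cos\vartheta)=1-\vartheta/\pi$, the map is increasing and 1-Lipschitz.

Let $r_\ell=1-\varrho^{\circ\ell}(0)$. The only fixed point of $\varrho$ is 1, so $r_\ell\downarrow0$. Taylor expansion gives $r_{\ell+1}=r_\ell-(1+o(1))(2r_\ell)^{3/2}/(3\pi)$. Hence $r_{\ell+1}^{-1/2}-r_\ell^{-1/2}\to\sqrt2/(3\pi)$, which recovers the rate of [HDR19]:
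$$r_\ell=(1+o(1))\frac{9\pi^2}{2\ell^2}.\tag{2}$$

**Lemma B.5** (Distances). *Fix unit vectors $x,y$. With probability at least $1-10Lme^{-t}$, the conclusions of Lemma B.4 hold for both, and:*

1. *if $L\ge20$, then $\|u^L(x)-u^L(y)\|^2\le2r_{L-20}+CK^{-2}$;*
2. *if $x,y$ are flat and orthogonal, then $\|u^L(x)-u^L(y)\|^2\ge2r_L-CK^{-2}$.*

*Proof.* Let $u,v$ be flat with angle $\vartheta$, and let $U,V$ be as in Lemma B.3. By Lemma B.2(2), they have exponential tails with universal constants. Clipping both to $[-K^{1/3},K^{1/3}]$ therefore changes $\mathbb E(UV)_-$ by $O(K^{-3})$. The same is true for their Gaussian counterparts.

The clipped function is $2K^{1/3}$-Lipschitz, and $\sum_j\mathbb E\|w_j(u_j,v_j)\|^3\le C\kappa/\sqrt p=CK^{-10}$. Lemma A.4 gives
$$\mathbb E(UV)_-=\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi+O(K^{-3}).$$

Now apply Lemma B.4 to $x$ and $y$, and Lemma B.3 at each layer. Whenever both activations at layer $\ell$ are flat, their angles satisfy
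$$\cos\vartheta_{\ell+1}=\varrho(\cos\vartheta_\ell)+O(K^{-3}).$$
Since $\varrho$ is 1-Lipschitz, the accumulated error is $O(LK^{-3})=O(K^{-2})$.

For part 1, start at layer 20. There $\cos\vartheta_{20}\ge0$ because activations are nonnegative, and $\varrho$ is increasing. For part 2, start at layer 0. ∎

## C Anti-concentration

Define a truncated squared norm and a truncated version of the identity function:
$$Q(\omega)=\sum_j\min\{\omega_j^2,\kappa^2\},\qquad\psi(y)=K\big(1-e^{-\min\{y,K\}/K}\big)\quad(y\ge0).$$
The function $\psi$ is nondecreasing and concave with $\psi(0)=0$, so it is subadditive. Also $\psi(y)\ge y-y^2/K$, and $y\mapsto\psi(y^2)$ is $2\sqrt K$-Lipschitz.

### C.1 One neuron

The next lemma assumes no upper bound on the difference vector $\omega$.

**Lemma C.1.** *There is a universal $\theta_0\in(0,1)$ with the following property. Let $0<\theta\le\theta_0$, let $\alpha$ be flat, and let $Q(\omega)\ge z$ with $z\in[0,1]$. Put*
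$$U=\langle w,\alpha\rangle,\quad D=\langle w,\omega\rangle,\quad V=U-\theta D,\quad\Phi=D^2-2\theta^{-2}(UV)_-.$$
*Then*
$$\mathbb E\psi(\Phi)\ge z-\frac{2\theta}{3\pi}z^{3/2}-C(\theta^2+1/K).$$

*Proof.* By (1), $D^2/2\le\Phi\le D^2$.

**Step 1: large differences.** If $\Pr[|D|\ge4]\ge1/2$, then $\mathbb E\psi(\Phi)\ge\psi(8)/2\ge1$ and we are done. Lemmas A.3 and B.2(1) give
$$\Pr[|D|\le4]\le C\Big(\sum_j\min\{\omega_j^2,p\}\Big)^{-1/2}.$$
We may therefore assume $\sum_j\min\{\omega_j^2,p\}\le C_1$ for a universal $C_1$.

**Step 2: conditioning on large coordinates.** Let $J=\{j:|\omega_j|\le K^2\kappa\}$. Since $K^2\kappa\le\sqrt p$, we have $|J^c|\kappa^2\le C_1K^{-4}$. Consequently
$$\|\alpha_{J^c}\|^2\le C_1K^{-4},\qquad z-C_1K^{-4}\le\|\omega_J\|^2\le C_1.$$
Condition on $(w_j)_{j\notin J}$, and let $\mu_U,\mu_D$ be the conditional means of $U,D$.

By Chebyshev's inequality, $|\mu_U|>1/K$ has probability at most $C_1/K^2$. Since $\psi\ge0$ and the claimed bound is at most 1, discarding this event costs at most $C_1/K^2$. If $|\mu_D|\ge4+2\sqrt{C_1}$, then conditionally $\Pr[|D|\ge4]\ge3/4$, and we finish as in Step 1. It remains to prove the bound conditionally, assuming $|\mu_U|\le1/K$ and $|\mu_D|\le C$.

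**Step 3: Gaussian replacement.** Let $M=\min\{\sqrt\Phi,K|U|\}$, so that $\psi(\Phi)\ge\psi(M^2)$. We claim that $M$ is a $CK$-Lipschitz function of $(U,D)$.

If $\theta\ge1/(2K)$, this follows from (1), which shows that $\sqrt\Phi$ is $C/\theta$-Lipschitz. If $\theta<1/(2K)$, then $M=\min\{|D|,K|U|\}$. Indeed, $\sqrt\Phi=|D|$ when $UV\ge0$, and otherwise $K|U|\le K\theta|D|\le|D|/2\le\sqrt\Phi$.

Thus $\psi(M^2)$ is $CK^{3/2}$-Lipschitz. Moreover,
$$\sum_{j\in J}\mathbb E\|w_j(\alpha_j,\omega_j)\|^3\le CK^2\kappa/\sqrt p=CK^{-8}.$$
By Lemma A.4, replacing $(U,D)$ by a Gaussian pair with the same conditional mean and covariance costs at most $CK^{3/2-8/3}\le C/K$.

**Step 4: the Gaussian computation.** Now $\bar z=\mathbb ED^2$ lies in $[z-C/K,\,C]$. The standard deviation of $U$ is at least $1-1/K$, so its density is at most $(1+2/K)/\sqrt{2\pi}$.

Write $D=\beta U+D'$, where $D'$ is Gaussian and independent of $U$. Then $|\beta|\le C$. Since $\operatorname{Var}D'\le\operatorname{Var}D$ and $|\mu_U|\le1/K$, we have $\mathbb ED'^2\le\bar z+C/K$.

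Observe that $(UV)_-=\big(U(\theta D'-(1-\theta\beta)U)\big)_+$, and that $\int_{\mathbb R}(u(b_1-b_2u))_+\,du=|b_1|^3/(6b_2^2)$ for $b_2>0$. For small $\theta_0$, integrating over $U$ and applying Lemma A.5 gives
$$2\theta^{-2}\mathbb E(UV)_-\le\frac{(1+2/K)\,\theta\,\mathbb E|D'|^3}{3\sqrt{2\pi}\,(1-\theta\beta)^2}\le\frac{2\theta}{3\pi}\bar z^{3/2}+C(\theta^2+1/K).$$

On the event $K|U|<|D|$ we have $|D|\le2|D'|$ and $|U|\le2|D'|/K$. Hence
$$\mathbb E\big[D^2\mathbf 1_{K|U|<|D|}\big]\le C\,\mathbb E|D'|^3/K\le C/K.$$
Since $\Phi-D^2\mathbf 1_{K|U|<|D|}\le M^2\le D^2$, we obtain
$$\mathbb E\psi(M^2)\ge\mathbb EM^2-\frac{\mathbb ED^4}K\ge\bar z-\frac{2\theta}{3\pi}\bar z^{3/2}-C(\theta^2+1/K).$$
For small $\theta_0$, the map $y\mapsto y-\frac{2\theta}{3\pi}y^{3/2}$ is increasing and 1-Lipschitz on $[0,C]$. We may therefore replace $\bar z$ by $z$ at a cost of $C/K$. ∎

### C.2 The whole network

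**Lemma C.2** (Separation). *There is a universal $C_2$ with the following property. For $0<\theta\le\theta_0$, define*
$$\mathrm{sep}(\theta)=\theta^2\Big[\Big(1+\frac{L\theta}{3\pi}\Big)^{-2}-C_2L(\theta^2+1/K)\Big].$$
*If $x,y$ are fixed and $Q((x-y)/\theta)\ge1$, then*
$$\Pr\big[u^0(x),\dots,u^{L-1}(x)\text{ are flat, and }\|u^L(x)-u^L(y)\|^2\le\mathrm{sep}(\theta)\big]\le2^Le^{-mL/(2K^2)}.$$

*Proof.* Put
$$\omega^\ell=\frac{u^\ell(x)-u^\ell(y)}\theta,\qquad z_\ell=\Big(1+\frac{\ell\theta}{3\pi}\Big)^{-2},\qquad\Delta_\ell=(z_\ell-Q(\omega^\ell))_+,\qquad\lambda=\frac m{2K}.$$
Then $\Delta_0=0$. Taylor's formula gives $z_{\ell+1}\le z_\ell-\frac{2\theta}{3\pi}z_\ell^{3/2}+\theta^2$.

Condition on the first $\ell$ layers, and suppose that $u^\ell(x)$ is flat. Use the notation of Lemma C.1 with $\alpha=u^\ell(x)$, $\omega=\omega^\ell$ and $z=z_\ell-\Delta_\ell$.

The squared coordinates of $\omega^{\ell+1}$ are $2T_i/m$, where the $T_i$ are independent copies of $T=\theta^{-2}(U_+-V_+)^2$. By (W), $\kappa^2\ge2K/m$, so $Q(\omega^{\ell+1})\ge\frac2m\sum_i\min\{T_i,K\}$. Therefore
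$$\mathbb Ee^{-\lambda Q(\omega^{\ell+1})}\le\big(1-\mathbb E\psi(T)/K\big)^m\le e^{-2\lambda\mathbb E\psi(T)}.$$

The symmetry of $w$, identity (1) and subadditivity give $2\mathbb E\psi(T)\ge\mathbb E\psi(\Phi)$. By Lemma C.1, this is at least $z_{\ell+1}-\Delta_\ell-\iota$, where $\iota=C(\theta^2+1/K)$. Thus, conditionally,
$$\mathbb Ee^{\lambda\Delta_{\ell+1}}\le1+e^{\lambda z_{\ell+1}}\,\mathbb Ee^{-\lambda Q(\omega^{\ell+1})}\le2e^{\lambda(\Delta_\ell+\iota)}.$$

Let $I_\ell$ be the indicator that $u^0(x),\dots,u^{\ell-1}(x)$ are flat. Then $I_{\ell+1}\le I_\ell$, and $I_{\ell+1}$ is determined by the first $\ell$ layers. Induction gives $\mathbb E[I_Le^{\lambda\Delta_L}]\le2^Le^{\lambda L\iota}$. By Markov's inequality,
$$\Pr[I_L=1,\ \Delta_L\ge L\iota+L/K]\le2^Le^{-\lambda L/K}.$$
The lemma follows because $\|\omega^L\|^2\ge Q(\omega^L)\ge z_L-\Delta_L$. ∎

## D Sensitivity and noise

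From here on we write $\epsilon=\epsilon_{\rm dp}$. Let $B\in\mathbb R^{m\times d}$ be any matrix, and let $R$ be its largest column norm. This bounds the $\ell_2$-sensitivity of $x\mapsto Bx$. Set
$$\eta=\frac{4\chi(k_+)}{m\epsilon},\qquad\varsigma^2=\frac{\eta R^2}\epsilon.$$
Let $\xi\in(\eta\mathbb Z)^d$ have probability mass proportional to $e^{-\epsilon\|\xi\|_1/2}$. Let $Z\sim\mathcal N(0,I_m)$ be independent of $\xi$. The noise is
$$\Xi_B=B\xi+\varsigma Z.$$
The law of $\xi$ does not depend on $B$.

**Lemma D.1** (Privacy; a lattice variant of the principle of [Z26]). *For every fixed $B$, the map $x\mapsto Bx+\Xi_B$ is $(\epsilon,0)$-private.*

*Proof.* Assume $B\ne0$, and let $f$ be the density of $\Xi_B$. We show that $\log f(z+Bu)\le\log f(z)+\epsilon\|u\|_1$ for all $z,u$.

For a lattice vector $\hat u\in(\eta\mathbb Z)^d$, shifting the sum over $\xi$ gives $f(z+B\hat u)\le e^{\epsilon\|\hat u\|_1/2}f(z)$.

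For general $u$, form $\hat u$ by rounding each coordinate, independently and without bias, to an adjacent point of $\eta\mathbb Z$. Then $\mathbb E\|\hat u\|_1=\|u\|_1$ and $\operatorname{Var}\hat u_j\le\eta|u_j|$. Hence $\mathbb E\|B(\hat u-u)\|^2\le\eta R^2\|u\|_1$.

The function $\log f(z)+\|z\|^2/(2\varsigma^2)$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Jensen's inequality gives
$$\log f(z+Bu)\le\mathbb E\log f(z+B\hat u)+\frac{\mathbb E\|B(\hat u-u)\|^2}{2\varsigma^2}\le\log f(z)+\epsilon\|u\|_1.\qquad∎$$

**Lemma D.2** (Size). *If $k_+\ge t^3$, then with probability at least $1-3e^{-t}$,*
$$\|\xi\|\le C\sqrt{k_+}/\epsilon\qquad\text{and}\qquad\|\varsigma Z\|\le6R\sqrt{\chi(k_+)}/\epsilon.$$

*Proof.* As in Lemma B.1, $\|Z\|\le3\sqrt m$ except with probability $e^{-m}\le e^{-t}$. This gives the second bound.

Write $k=k_+$, $X_j=\epsilon|\xi_j|/2$ and $\lambda=\epsilon\eta/2=2\chi(k)/m$. Whether $k=m$ or $k=d$, we have $e^{-\lambda/2}\le k/d$. Summing a geometric series gives, for $y>0$,
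$$\Pr[X_j\ge y]\le2e^{-\max\{y,\lambda\}}\le2(k/d)e^{-y/2}.$$
Hence $\sum_j\mathbb EX_j^2\le16k$. Also $\max_jX_j\le H:=2(t+\log(2k))$, except with probability $e^{-t}$.

The variables $Y_j=\min\{X_j,H\}^2/H^2$ are independent and lie in $[0,1]$, so $\mathbb Ee^{\sum_jY_j}\le e^{2\sum_j\mathbb EY_j}\le e^{32k/H^2}$. Outside a further event of probability $e^{-t}$, Markov's inequality gives $\sum_jX_j^2\le32k+tH^2\le Ck$. ∎

## E Distance between pruning and differential privacy

### E.1 Main results

| Statement | Depth | Bias | Conclusion |
|---|---|---|---|
| Theorem E.1 | 1 | any | upper bound, at any threshold |
| Theorem E.2 | any | 0 | upper and lower bounds |
| Theorem E.3 | large | 0 | leading constant |

**Theorem E.1** (Main result I). *Let $g(x)=\phi(\tilde A_1x+b)$, with any threshold, any fixed $b$ and any 1-Lipschitz activation $\phi$.*

1. *If $m\ge\log(1/\delta_{\rm ap})$, the constant $\phi(b)$ is $(0,0)$-private and $(3\sigma_A,\delta_{\rm ap})$-close to $g$.*
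2. *If $k_+\ge t^3$, then $h(x)=\phi(\tilde A_1x+b+\Xi_{\tilde A_1})$ is $(\epsilon,0)$-private and $(C\sigma_A\sqrt{\chi(k_+)}/\epsilon,\ \delta_{\rm ap})$-close to $g$.*

**Theorem E.2** (Main result II). *There are universal constants $C_0,C,c$ such that, under (W), the network of Section 2.2 satisfies*
$$\mathrm{OPT}\le C\,\Gamma\min\{1/L,\ \sqrt{\chi(k_+)}/\epsilon\}.$$
*This bound is achieved by a mechanism that is $(\epsilon,0)$-private for every choice of weights. If also $\epsilon\le ck_-$, then*
$$\mathrm{OPT}\ge c\,\Gamma\min\{1/L,\ \sqrt{\chi(k_-)}/\epsilon\}.$$

**Theorem E.3** (Main result III). *For every $\gamma\in(0,1/2]$ there is a constant $C_\gamma$ with the following property. Suppose that (W) holds with $C_0=C_\gamma$, that $L\ge C_\gamma$, and that $\epsilon\le\min\{k_-,L\sqrt{\chi(k_-)}\}/C_\gamma$. Then*
$$(1-\gamma)\frac{3\pi\Gamma}{\sqrt2\,L}\le\mathrm{OPT}\le(1+\gamma)\frac{3\pi\Gamma}{\sqrt2\,L}.$$

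**Remark E.4.** The elementary first part of Theorem E.1 already implies [HSR+20, Theorem 3.2] for every $\epsilon\le m$, because their hypothesis then forces $\sigma_A=O(1/m)$. Our upper bounds never use $x\ge0$, so all three theorems also hold on the full unit sphere.

### E.2 Proof of Theorem E.1

Part 1 follows from $\|g(x)-\phi(b)\|\le\|\tilde A_1x\|$ and Lemma B.1.

In part 2, privacy follows from Lemma D.1 and post-processing. Apply Lemma B.1 to the $d$ basis vectors and to the independent vector $\xi$. This gives $R\le3\sigma_A\sqrt m$ and $\|\tilde A_1\xi\|\le3\sigma_A\sqrt m\|\xi\|$. Lemma D.2 then yields
$$\|g(x)-h(x)\|\le\|\Xi_{\tilde A_1}\|\le C\sigma_A\sqrt{m\chi(k_+)}/\epsilon.$$
The failure probability is at most $(d+1)e^{-m}+3e^{-t}\le\delta_{\rm ap}$. ∎

### E.3 Proof of Theorems E.2 and E.3

Divide outputs by $\Gamma\sqrt m$, so that the target is $u^L(x)$. An error $r$ in Euclidean norm then corresponds to $\epsilon_{\rm ap}=\Gamma r$.

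Fix $\gamma\in(0,1/2]$, and let $C_0$ be a sufficiently large universal multiple of $\gamma^{-5}$. For Theorem E.2, take $\gamma=1/2$. For Theorem E.3 it suffices to obtain factors $1\pm O(\gamma)$. We may also choose $C_\gamma$ larger than $C_0$, since this only strengthens (W).

Both directions use the following identity. For points $u_1,\dots,u_N$ with mean $\bar u$, and any $z$,
$$\frac1N\sum_i\|z-u_i\|^2=\|z-\bar u\|^2+\frac1{2N^2}\sum_{i,j}\|u_i-u_j\|^2.\tag{3}$$

**Part 1: the upper bound from depth.** Let $y_1,\dots,y_L$ be the normalized indicators of disjoint sets of $\lfloor d/L\rfloor$ coordinates. They are orthogonal, and they are flat by (W). Output $\bar u=\frac1L\sum_iu^L(y_i)$. This mechanism ignores $x$, so it is $(0,0)$-private.

Apply Lemma B.5 to all pairs among $x,y_1,\dots,y_L$. The total failure probability is at most $10(L+1)^2Lme^{-t}\le\delta_{\rm ap}$. For $L>40$, identity (3) gives
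$$\|u^L(x)-\bar u\|^2\le2r_{L-20}-(1-1/L)r_L+CK^{-2}.$$
By (2), this is $O(1/L^2)$. It is at most $(1+\gamma)\,9\pi^2/(2L^2)$ once $L$ is large in terms of $\gamma$. For $L\le40$, the norm bounds give an error of at most $4\le160/L$.

**Part 2: the upper bound from noise.** Let $B=\sqrt{2/m}\,W_1$, and output
$$\mathcal T_L\circ\dots\circ\mathcal T_2\big(\phi(Bx+\Xi_B)\big).$$
By Lemma D.1, this is $(\epsilon,0)$-private for every choice of weights.

The second statement of Lemma B.3 gives $R\le2$ and $\|B\xi\|\le2\|\xi\|$. With Lemma D.2, we get
$$\|\phi(Bx+\Xi_B)-u^1(x)\|\le\|\Xi_B\|\le C\sqrt{\chi(k_+)}/\epsilon.$$
The later layers are independent of both vectors. By Lemma B.3, they multiply the squared distance by at most $(1+K^{-4})^L\le2$. The total failure probability is at most $(2d+2L+5)e^{-t}\le\delta_{\rm ap}$.

Parts 1 and 2 prove all the upper bounds.

**Part 3: the hard inputs.** Write $k=k_-$, assume $\epsilon\le k/(128C_0^2)$, and set
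$$q=\Big\lceil\frac{256d}k\Big\rceil,\qquad n=\Big\lfloor\frac k{4C_0^2\log q}\Big\rfloor,\qquad s=\Big\lceil\frac{8(\epsilon+\log(1/\gamma))}{\log q}\Big\rceil+40.$$
We have $\log(ed/k)\le\log q\le t$ and $q\le257d/k$. Together with (W), these give
$$n\ge\frac k{8C_0^2\log q},\qquad pn\ge K^{22},\qquad nq\le\frac d2,\qquad q^n\le e^{m/(4C_0^2L)}.$$
It follows that $n^{-1/2}\le\kappa$, that $s\le n$, and that $2s/\sqrt n\le1+48C_0\epsilon/\sqrt{\chi(k)}$.

Fix any $\theta\in(0,\theta_0]$ with
$$\mathrm{sep}(\theta)>0\qquad\text{and}\qquad1/\theta\ge1+48C_0\epsilon/\sqrt{\chi(k)}.\tag{4}$$

Index the first $nq$ coordinates by $[n]\times[q]$, with basis vectors $\mathbf e_{i,j}$. Let $x_0$ be the normalized indicator of the last $\lceil d/2\rceil$ coordinates. For a word $v\in[q]^n$, define
$$x(v)=\sqrt{1-\theta^2}\,x_0+\frac\theta{\sqrt n}\sum_{i=1}^n\mathbf e_{i,v_i},\qquad u(v)=u^L(x(v)).$$
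Each $x(v)$ is flat and belongs to $\mathcal X$. Writing $d_H$ for Hamming distance, we have two further properties.

- If $d_H(v,v')\le s$, then $\|x(v)-x(v')\|_1\le2s\theta/\sqrt n\le1$, by (4).
- If $d_H(v,v')\ge n/2$, then $(x(v)-x(v'))/\theta$ has at least $n$ entries of magnitude $n^{-1/2}\le\kappa$. Its $Q$-value is therefore at least 1.

Call $v$ **isolated** if $\|u(v)-u(v')\|^2>\mathrm{sep}(\theta)$ for every $v'$ with $d_H(v,v')\ge n/2$. By Lemmas B.4 and C.2, a fixed word fails to be isolated with probability at most
$$4Lme^{-t}+q^n2^Le^{-m/(2C_0^2L)}\le4Lme^{-t}+2^Le^{-m/(4C_0^2L)}\le0.01.$$
The flatness event concerns only $v$, so its failure probability is not multiplied by $q^n$.

**Part 4: list decoding contradicts privacy.** Let $r^2=(1-\gamma)\,\mathrm{sep}(\theta)/2$. Suppose that an $(\epsilon,\delta_{\rm dp})$-private mechanism $h$ has, on each input, error at most $r$ with probability at least $2/3$.

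Given the weights and an output $z$, consider the isolated words $v$ with $\|u(v)-z\|\le r$. Choose a maximal subset $\mathcal L(z)$ of them with pairwise Hamming distances at least $n/2$, greedily in lexicographic order.

The images of the listed words have pairwise squared distances greater than $\mathrm{sep}(\theta)$. If the list has $N\ge1$ words, (3) gives $r^2\ge(1-1/N)\,\mathrm{sep}(\theta)/2$. Hence $|\mathcal L(z)|\le1/\gamma$.

Draw $v\in[q]^n$ uniformly, and independently draw a uniform set $S\subseteq[n]$ of size $s$. Obtain $v'$ from $v$ by resampling the positions in $S$ uniformly. Say that $z$ *passes* if some word of $\mathcal L(z)$ agrees with $v$ in at least $s/4$ positions of $S$.

For fixed $(v,v',S)$, passing is an event about the weights and the output, and $x(v),x(v')$ are neighbors. Averaging Definition 2.1 over $(v,v',S)$ gives
$$\Pr[h(x(v))\text{ passes}]\le e^\epsilon\Pr[h(x(v'))\text{ passes}]+1/2.\tag{5}$$

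Consider the left side. With probability at least $2/3-0.01$, the word $v$ is isolated and the output is within $r$ of $u(v)$. By maximality, some listed word then agrees with $v$ in more than half of all positions. The set $S$ is independent of $v$, the weights and this output. By Lemma A.2, the left side is at least $(2/3-0.01)(1-e^{-5})>0.6$.

On the right side, $v_S$ is uniform and independent of $(S,v',\mathbf A,h(x(v')))$. Each listed word therefore has $s/4$ or more agreements with probability at most $2^sq^{-s/4}\le q^{-s/8}$, since $q\ge256$. By the choice of $s$, the right side is at most
$$e^\epsilon\gamma^{-1}q^{-s/8}+1/2\le q^{-5}+1/2<0.6.$$

This contradicts (5). Thus every $\theta\le\theta_0$ satisfying (4) gives
$$\mathrm{OPT}\ge\Gamma\sqrt{(1-\gamma)\,\mathrm{sep}(\theta)/2}.\tag{6}$$

**Part 5: the choice of $\theta$.** For Theorem E.2, take $1/\theta=K+48C_0\epsilon/\sqrt{\chi(k)}$. Then $\theta\le1/K\le\theta_0$, and
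$$\frac{\mathrm{sep}(\theta)}{\theta^2}\ge\Big(1+\frac1{3\pi}\Big)^{-2}-\frac{2C_2}{C_0}\ge\frac12.$$
So (4) holds. Since $C_0$ is universal here, (6) gives
$$\mathrm{OPT}\ge\Gamma\theta/\sqrt8\ge c\,\Gamma\min\{1/L,\sqrt{\chi(k)}/\epsilon\}.$$

For Theorem E.3, take $\theta=1/(\gamma L)$. For large $C_\gamma$, the hypotheses give $\theta\le\theta_0$, $\epsilon\le k/(128C_0^2)$, and the second condition in (4). Since $L\ge C_0\ge C\gamma^{-5}$ with $C$ large,
$$L^2\,\mathrm{sep}(\theta)=\Big(\gamma+\frac1{3\pi}\Big)^{-2}-\frac{C_2}{\gamma^2}\Big(\frac1{\gamma^2L}+\frac1{C_0}\Big)\ge\Big(\gamma+\frac1{3\pi}\Big)^{-2}-\gamma.$$
The last expression is positive and equals $9\pi^2-O(\gamma)$. Now (6) gives $\mathrm{OPT}\ge(1-O(\gamma))\,3\pi\Gamma/(\sqrt2L)$, which matches Part 1. ∎
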